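\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Em}{\mathbb{E}_m}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Sparse Phase Retrieval without Spurious Local Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least-squares loss of phase retrieval has no spurious local minima when the number of Gaussian measurements is of order $n\log n$. For a $k$-sparse signal and $m\ll n$ measurements, the guarantees for nonconvex methods rely instead on a screened support or a specially constructed starting point. We give a global landscape theorem in this regime. Relaxing ``$K$-sparse'' to ``$K$-sparse in expectation'' turns the problem solved by Sparse Wirtinger Flow into an explicit smooth function of $2n$ variables. With $\mathcal{O}(k^2\log^2n)$ real Gaussian measurements, with high probability, every second-order critical point of this function is a global minimum and gives the signal exactly, up to sign. The function does not depend on $k$, and no lower bound on the nonzero entries is needed. The saddles are quantitatively strict, so descent from an arbitrary point succeeds in polynomially many steps. In contrast, the unrelaxed problem has at least $\binom{n-k}{K}$ spurious local minima, however large $m$ is.

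\noindent\textbf{keywords}: sparse phase retrieval, Wirtinger flow, global landscape, strict saddle, unknown sparsity
\end{abstract}

\section{Introduction}
\subsection{Sparse phase retrieval problem}
The task is to recover a vector $x\in\R^n$ with at most $k$ nonzero entries from
\begin{equation}\label{model}
y_i=(a_i^Tx)^2,\qquad a_i\overset{i.i.d.}{\sim}\mathcal N(0,I_n),\qquad i=1,\dots,m.
\end{equation}
Errors are measured by $\dist(z,x)=\min_\pm\|z\pm x\|$. Sparse Wirtinger Flow (SWF), due to Yuan, Wang and Wang \cite{SWF}, applies hard-thresholded gradient descent to
\begin{equation}\label{hard}
\text{minimize}\quad f(z)=\frac1{2m}\sum_{i=1}^m\big((a_i^Tz)^2-y_i\big)^2\qquad\text{subject to}\quad\|z\|_0\le K .
\end{equation}
Its authors chose this loss for its benign geometry. Their experiments show that SWF often succeeds when the initial support is largely wrong, and when the budget $K$ is far above $k$. These observations suggest a question. Is there a version of \eqref{hard} whose geometry is benign everywhere, so that support recovery, initialization and knowledge of $k$ all become unnecessary?

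\subsection{Prior art}
For signals that are not sparse, the geometry is well understood. The first analysis of Wirtinger flow \cite{WF} used a spectral start. Sun, Qu and Wright \cite{SQW} then showed that $\mathcal O(n\log^3n)$ measurements leave the loss with no spurious local minima and only strict saddles. The bound was later reduced to $\mathcal O(n\log n)$ \cite{CHLW}. The discussion in \cite{SQW} asks what other nonconvex formulations and a similar geometric analysis could offer for sparse signals.

For sparse signals, semidefinite lifting \cite{CPRL,LV} succeeds with $\mathcal O(k^2\log n)$ measurements, but it uses order $n^2$ variables. Thresholded WF \cite{CLM}, SPARTA \cite{SPARTA} and SWF use $n$ variables. They first screen coordinates by the statistics $\sum_iy_ia_{ij}^2$, and their convergence theory applies near $\pm x$. Recent work improves the first stage \cite{XZW,XE} or strengthens the final guarantee \cite{CM} within the same two-stage design.

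Two lines of work are closest to ours. Wu and Rebeschini \cite{HWF,MD} remove thresholding through a multiplicative parametrization or mirror descent. They follow the trajectory that starts from one screened support index. Xu, Dong and Wang \cite{XDW} prove good geometry on coordinate subspaces that already carry most of the energy of $x$. Discrete local search has also been analyzed for the related sparse tensor PCA model \cite{LSTZ}. We know of no earlier global landscape theorem for \eqref{model} with $m\ll n$ and $\mathcal O(n)$ variables. Table 1 summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
&Variables&Measurements&Starting point\\ \hline
Unconstrained loss \cite{SQW,CHLW}&$n$&$\mathcal O(n\log n)$&arbitrary\\ \hline
Lifting \cite{CPRL,LV}&$\Theta(n^2)$&$\mathcal O(k^2\log n)$&arbitrary (convex)\\ \hline
Thresholding \cite{CLM,SPARTA,SWF}&$n$&$\mathcal O(k^2\log n)$&screening, then spectral\\ \hline
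Mirror descent \cite{MD}&$n$&$k^2\,\mathrm{polylog}\,n$&one screened index\\ \hline
This paper&$2n$&$\mathcal O(k^2\log^2 n)$&arbitrary\\ \hline
\end{tabular}
\caption{Recovery guarantees and the starting points they require}
\end{table}

\subsection{Contribution of this paper}
We construct a smooth relaxation of \eqref{hard} and prove that all its second-order critical points recover $\pm x$ (Theorem \ref{main}). The objective is an average of per-measurement terms, and no coordinates are selected or weighted in advance. The theorem is quantitative and gives polynomial convergence from every starting point (Theorem \ref{alg}).

The exponent of $k$ is probably optimal for such a statement. The same guarantee with $k^{2-c}$ measurements would give an efficient algorithm below the conjectured computational threshold \cite{BB,AV}.

Several ingredients are borrowed. Replacing $\|z\|_0$ by an expected count appears in \cite{LWK}, and rank-one-plus-diagonal matrices are the one-factor model of statistics. Dividing by the unused budget resembles generalized cross-validation \cite{GCV}, and we handle the quotient by Dinkelbach's device \cite{Din}. Comparing along $z-x$ is standard in landscape proofs \cite{GJZ}.

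Section 2 gives the objective and the theorems, Section 3 compares with \eqref{hard}, and Section 4 concludes. The main proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $S$ for the support of $x$. The symbol $\Em$ denotes the average over the $m$ pairs $(a,y)=(a_i,y_i)$, and $\phi^2=\Em y$.

\section{Relaxed Sparse Wirtinger Flow}
\subsection{Relaxation of the support}
Give each coordinate an amplitude $p_j\in\R$ and an angle $\theta_j\in\R$, and put
\begin{equation}
w_j=\sin\theta_j,\qquad z_j=p_j\sin\theta_j,\qquad e_j=p_j^2\cos^2\theta_j,\qquad W=\sum_jw_j^2 .
\end{equation}
Thus $p_j^2=z_j^2+e_j$.

To interpret these quantities, suppose that all $w_j\neq0$. Let $\tilde z$ have independent entries, equal to $p_j/w_j$ with probability $w_j^2$ and to zero otherwise. Then $\tilde z$ has mean $z$, variances $e_j$, and $W$ nonzero entries on average. Its expected intensity $\mathbb E(a^T\tilde z)^2$ leaves the residual
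\begin{equation}
r=(a^Tz)^2+\sum_je_ja_j^2-y ,
\end{equation}
where $a_j$ is the $j$th entry of the generic row $a$. On $\Omega=\{(p,\theta):W<K\}$ we minimize
\begin{equation}\label{F}
F(p,\theta)=\frac{\Phi}{K-W},\qquad
\Phi=\frac12\Em r^2+\frac\kappa2\|e\|^2+\frac{\phi^2}{K}\sum_je_j .
\end{equation}
Here $\kappa$ is an absolute constant, and the estimate of the signal is $z$.

The function $F$ is real analytic on $\Omega$, and its gradient costs $\mathcal O(mn)$ operations. If all $w_j\in\{0,\pm1\}$ and $e=0$, then $\Phi=f(z)$ and $\|z\|_0\le W$. In particular, $\min F=0$ when $K>k$.

Regard $\Phi$ as a polynomial in $(z,e)$, and define
\begin{equation}
G=\Em[r\,aa^T],\qquad b=Gz,\qquad \gamma_j=G_{jj}+\kappa e_j+\phi^2/K .
\end{equation}
Then $\nabla_z\Phi=2b$ and $\nabla_e\Phi=\gamma$. At a given point, let $\lambda$ be the value of $F$, and set $L=\Phi+\lambda W$ with $\lambda$ held fixed. Differentiating $\Phi=(K-W)F$ shows that, at this point,
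\begin{equation}\label{dink}
\nabla L=(K-W)\nabla F,\qquad \nabla^2L=(K-W)\nabla^2F-\nabla F\,\nabla W^T-\nabla W\,\nabla F^T .
\end{equation}

\begin{lemma}\label{coord}
If $\lambda>0$, $\nabla F=0$ and $\nabla^2F\succeq0$, then for every $j$,
\begin{equation}\label{R}
\gamma_j\ge0,\qquad -b_jz_j=\gamma_je_j=\lambda w_j^2(1-w_j^2),\qquad
\lambda w_j^2\le\gamma_jp_j^2,\qquad b_j^2\le\lambda\gamma_j .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{dink}, $\nabla L=0$ and $\nabla^2L\succeq0$. Drop the index $j$ and write $c=\cos\theta$. The first-order conditions are
\[
bw+\gamma pc^2=0,\qquad c\,(bp-\gamma p^2w+\lambda w)=0 .
\]
They imply $bz+\gamma e=0$ and $c(\lambda w^2-\gamma p^2)=0$, which give the equalities in \eqref{R}.

In a direction $(u,v)$ of the $(p,\theta)$ plane, the Hessian of $L$ equals
\[
H[\dot z,\dot e]+2b(2cuv-pwv^2)+\gamma\big(2c^2u^2-8pwc\,uv-2p^2(c^2-w^2)v^2\big)+2\lambda(c^2-w^2)v^2 .
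\]
Here $H$ is the Hessian form of $\Phi$ in $(z_j,e_j)$, $\dot z=wu+pcv$, and $\dot e=2pc^2u-2p^2wcv$. The inequalities in \eqref{R} follow from four cases.
\begin{itemize}
\item If $c=0$, then $b=0$, and the direction $(0,1)$ gives $\gamma p^2\ge\lambda$.
\item If $cw\ne0$, then $\gamma p^2=\lambda w^2>0$ and $b^2=\gamma^2p^2c^4/w^2=\lambda\gamma c^4$.
\item If $w=0$ and $p\neq0$, then $b=\gamma=0$.
\item If $w=p=0$, the Hessian is $2\gamma u^2+4bc\,uv+2\lambda v^2$, so $\gamma\ge0$ and $b^2\le\lambda\gamma$.\qedhere
\end{itemize}
\end{proof}

\subsection{Global landscape}
\begin{theorem}\label{main}
There are absolute constants $\kappa,C_0,C_1$ with the following property. Fix a nonzero $k$-sparse $x\in\R^n$, and suppose that
\[
C_0k\le K\le n,\qquad m\ge C_0K^2\log^2(mn).
\]
With probability at least $1-1/m$, both statements below hold.
\begin{enumerate}
\item[(a)] Every point of $\Omega$ with $\nabla F=0$ and $\nabla^2F\succeq0$ has $F=0$, $e=0$ and $z=\pm x$.
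\item[(b)] Normalize $\|x\|=1$. Let $0<\varepsilon<1$ and $\xi=(\varepsilon/(mn))^{C_1}$. Every point of $\Omega$ with $\|\nabla F\|\le\xi$ and $\nabla^2F\succeq-\xi I$ has $\Phi\le\varepsilon^4$. Every point of $\Omega$ with $\Phi\le\varepsilon^4$ has $\dist(z,x)\le C_1\varepsilon$.
\end{enumerate}
\end{theorem}

The choice $K=\min\{n,\sqrt{m/C_0}/\log(mn)\}$ depends only on the size of the data, and it serves every sparsity $k\le K/C_0$. Scaling $x$ and $p$ by $s$ multiplies $F$ by $s^4$, so the normalization in (b) only fixes units.

The proof has three parts. First, \eqref{R} and the inequality $k\ll K$ show that the budget exerts little force along $x$. This excludes all non-optimal second-order critical points except those with $z\approx0$.

Second, near $z=0$ the variances $e_j$ can absorb the diagonal of $xx^T$. If they do so on enough of $S$, the corresponding $z_j$ are cheap to move, and there is negative curvature.

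Third, they can fail to do so only if the mean residual is at least of order $1/k$. Such a residual forces a correlation between $z$ and $x$ that is too large for the inequality $b_j^2\le\lambda\gamma_j$.

\subsection{Descent from an arbitrary point}
\begin{algorithm}[h]
\caption{Relaxed Sparse Wirtinger Flow}
\begin{algorithmic}
\REQUIRE the data, an accuracy $\varepsilon$, a step length $\mu$, and any $v=(p,\theta)\in\Omega$
\WHILE{$\Phi(v)>\varepsilon^4$}
\STATE $d_1=-\nabla F(v)/\|\nabla F(v)\|$, or $d_1=0$ if the gradient vanishes
\STATE $d_2=$ a unit eigenvector for the least eigenvalue of $\nabla^2F(v)$
\STATE replace $v$ by whichever of $v+\mu d_1$, $v+\mu d_2$, $v-\mu d_2$ has the least $F$
\ENDWHILE
\ENSURE the vector $z$ with $z_j=p_j\sin\theta_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{alg}
Work on the event of Theorem \ref{main}, with $\|x\|=1$. Let $F_0\ge1$ and $0<\varepsilon<1$. For suitable absolute constants $C_2,C_3$:
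\begin{enumerate}
\item[(a)] From every starting point with $F\le F_0$, Algorithm 1 with $\mu=(\varepsilon/(mnF_0))^{C_2}$ stops within $(mnF_0/\varepsilon)^{C_3}$ iterations. Its output satisfies $\dist(z,x)\le C_1\varepsilon$.
\item[(b)] Plain gradient descent on $F$, with any sufficiently small fixed step, reaches $\Phi\le\varepsilon^4$ from almost every such starting point.
\end{enumerate}
\end{theorem}

\section{Comparison with hard thresholding}
No number of measurements makes \eqref{hard} itself benign. The reason is familiar from sparsity-constrained optimization \cite{BE}: a small move cannot change a full support.

\begin{proposition}
Let $x\ne0$, and let $K$ be an integer with $1\le K\le\min\{m,n-k\}$. Almost surely, \eqref{hard} has at least $\binom{n-k}{K}$ local minima orthogonal to $x$. Each is a fixed point of SWF for all sufficiently small steps.
\end{proposition}
\begin{proof}
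Let $T\subset S^c$ with $|T|\le K$, and let $A_T$ consist of the corresponding columns of the measurement matrix. It has full column rank, so $f$ attains a minimum $f_T$ on $\R^T$. We claim that $f_{T\cup\{j\}}<f_T$ whenever $|T|<K$ and $j\notin S\cup T$.

For $T=\emptyset$ this follows from $\nabla f(0)=0$ and $\partial_j^2f(0)<0$. Otherwise choose a minimizer $z$ on $\R^T$ measurably in $(A_T,y)$. It is nonzero by the first case.

The numbers $((a_i^Tz)^2-y_i)\,a_i^Tz$ do not all vanish. If they did, $A_Tz$ would be one of finitely many nonzero vectors with $i$th entry in $\{0,\pm\sqrt{y_i}\}$. Almost surely none of these lies in the range of $A_T$, which is independent of $y$ and has dimension less than $m$. Hence $\partial_jf(z)$ is a nondegenerate Gaussian given $(A_T,y)$, and the claim follows.

So for $|T|=K$, a minimizer on $\R^T$ has support exactly $T$. All nearby $K$-sparse vectors have this support, so it is a local minimum of \eqref{hard}. Its gradient vanishes on $T$, and hard thresholding erases a small step outside $T$.
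\end{proof}

Adding a multiple of $\|z\|_1$ to $f$ also leaves a trap. Since $\nabla f(0)=0$, the origin becomes a local minimum. In \eqref{F}, a missing coordinate can enter through $e_j$ before any sign has been chosen for $z_j$.

\section{Conclusion}
Sparse phase retrieval has a smooth formulation in $2n$ variables with no spurious local minima and only strict saddles. It needs no support recovery, no initialization and no knowledge of $k$. The number of measurements is within one logarithmic factor of the usual two-stage bound.

The result concerns a fixed real signal and noiseless data. We have not optimized the constants or the polynomial in Theorem \ref{alg}, and we report no numerical tests. Removing the extra logarithm and treating noisy or complex data remain open.

\begin{thebibliography}{99}\small
\bibitem{SWF} Z. Yuan, Q. Wang, H. Wang. Phase retrieval via sparse Wirtinger flow. arXiv preprint, 2017.
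\bibitem{WF} E. Cand\`es, X. Li, M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. IEEE Trans. Inf. Theory, 2015.
\bibitem{SQW} J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. Found. Comput. Math., 2018.
\bibitem{CHLW} J.-F. Cai, M. Huang, D. Li, Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. Inverse Problems, 2023.
\bibitem{CPRL} H. Ohlsson, A. Yang, R. Dong, S. Sastry. CPRL: an extension of compressive sensing to the phase retrieval problem. NIPS, 2012.
\bibitem{LV} X. Li, V. Voroninski. Sparse signal recovery from quadratic measurements via convex programming. SIAM J. Math. Anal., 2013.
\bibitem{CLM} T. Cai, X. Li, Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. Ann. Statist., 2016.
\bibitem{SPARTA} G. Wang, L. Zhang, G. Giannakis, M. Ak\c{c}akaya, J. Chen. Sparse phase retrieval via truncated amplitude flow. arXiv:1611.07641.
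\bibitem{XZW} M. Xu, Y. Zhang, J. Wang. Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval. arXiv:2503.01335.
\bibitem{XE} M. Xu, Y. Eldar. Deflection-optimal spectral design for diagonal screening in sparse phase retrieval initialization. arXiv:2606.21504.
\bibitem{CM} J. Chen, A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120.
\bibitem{HWF} F. Wu, P. Rebeschini. Hadamard Wirtinger flow for sparse phase retrieval. arXiv:2006.01065.
\bibitem{MD} F. Wu, P. Rebeschini. A continuous-time mirror descent approach to sparse phase retrieval. NeurIPS, 2020.
\bibitem{XDW} M. Xu, D. Dong, J. Wang. Subspace phase retrieval. arXiv:2206.02480.
\bibitem{LSTZ} M. Lovig, C. Sheehan, K. Tsirkas, I. Zadik. Almost-optimal local-search methods for sparse tensor PCA. arXiv preprint, 2025.
\bibitem{BB} M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
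\bibitem{AV} G. Arpino, R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. COLT, 2023.
\bibitem{LWK} C. Louizos, M. Welling, D. Kingma. Learning sparse neural networks through $L_0$ regularization. ICLR, 2018.
\bibitem{GCV} P. Craven, G. Wahba. Smoothing noisy data with spline functions. Numer. Math., 1979.
\bibitem{Din} W. Dinkelbach. On nonlinear fractional programming. Management Sci., 1967.
\bibitem{GJZ} R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. ICML, 2017.
\bibitem{BE} A. Beck, Y. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM J. Optim., 2013.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Springer, 1998.
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.
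\bibitem{Lee} J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.
\end{thebibliography}

\section{Appendix}
\subsection{Preliminaries}
Throughout, $\|x\|=1$. Constants are fixed in this order: a small $\alpha$, a large $\kappa\ge9$, a small $\eta$, then $C_0$, and finally $C_1$. The symbols $C$, $\lesssim$ and $O(\cdot)$ hide constants independent of these choices, while $C_\kappa$ may depend on $\kappa$. We take $C_0\ge\eta^{-2}$, so that $k\le\eta^2K$. Put
\[
J=\lceil K/\eta^2\rceil,\qquad \delta=J^{-1/2}\le\eta/\sqrt K,\qquad N(u)=\|u\|+\delta\|u\|_1,\qquad D(d)=\sum_jd_j(a_j^2-1).
\]
Every restriction $x_U$ of $x$ to a set of coordinates has $N(x_U)\le2$.

\begin{lemma}\label{conc}
Let $\ell=12\log(mn)$. With probability at least $1-1/m$, all $a_{ij}^2$ and $y_i$ are at most $\ell$, and the following hold for all vectors:
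\begin{align}
&|\Em(a^Tu)(a^Tv)-u^Tv|\le\delta N(u)N(v),\label{c1}\\
&|\Em\, y(a^Tu)(a^Tv)-u^Tv-2(x^Tu)(x^Tv)|\le\delta N(u)N(v),\label{c2}\\
&\Big|\Em D(d)(a^Tu)(a^Tv)-2\sum_jd_ju_jv_j\Big|\le\delta N(d)N(u)N(v),\label{c3}\\
&\Big|(\Em-\mathbb E)\prod_{l=1}^4a^Tu^{(l)}\Big|\le\eta\prod_{l=1}^4N(u^{(l)}),\label{c4}\\
&|\Em D(d)|\le\delta^2\|d\|_1,\qquad|\Em D(d)D(d')-2d^Td'|\le\delta^2\|d\|_1\|d'\|_1.\label{c5}
\end{align}
\end{lemma}
\begin{proof}
A given row violates the bound $\ell$ with probability at most $2(n+1)(mn)^{-6}$. Set the summands of such rows to zero. For unit vectors, this changes the expectations by $O(1/m)$. With probability at least $1-1/(2m)$, it changes no empirical average.

First take $J$-sparse unit vectors. Each summand in \eqref{c1}--\eqref{c4} is a product $UV$, where $V$ is a product of two standard Gaussians, $\mathbb EU^4\lesssim1$, and $|U|\le M$. The respective values of $M$ are $1$, $\ell$, $\sqrt J\ell$ and $J\ell$. For integers $q\ge2$,
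\[
\mathbb E|UV|^q\le M^{q-2}(\mathbb EU^4)^{1/2}(\mathbb EV^{2q})^{1/2}\le C\,q!\,(CM)^{q-2}.
\]
By Bernstein's inequality, the deviation is $O(\sqrt{s/m}+Ms/m)$ except with probability $2e^{-s}$.

Take $s=CJ\ell$, and a union bound over all supports and over $1/8$-nets of their unit spheres. By multilinearity, the supremum is at most twice the maximum over the nets. For large $C_0$, the resulting bound is at most $\delta$ when $M\le\sqrt J\ell$, and at most $\eta$ when $M=J\ell$.

For a general vector $u$, sort its entries by magnitude and cut them into blocks of size $J$. This writes $u$ as a sum of $J$-sparse vectors whose norms add up to at most $N(u)$. Multilinearity then gives \eqref{c1}--\eqref{c4}.

For \eqref{c5}, apply the same Bernstein bound to coordinate vectors, with $M=\ell$ and $s=C\ell$. The deviations are $O(\sqrt{\ell/m}+\ell^2/m)$, which is at most $1/J$.
\end{proof}

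We work on this event from now on. In particular, $1/2\le\phi^2\le2$. At a point of $\Omega$, choose the sign of $x$ so that $\rho=x^Tz\ge0$, and write
\[
h=z-x,\qquad \cE=\sqrt{2\Phi},\qquad \sigma=\|e\|_1,\qquad \tau=\|p\|^2=\|z\|^2+\sigma,\qquad t=\Em r .
\]
Then $r=(a^Tz)^2+D(e)+\sigma-y$. Cauchy--Schwarz gives $\|z\|_1\le\sqrt{\tau W}$. Together with \eqref{c1} and \eqref{c5}, this yields
\begin{equation}\label{trace}
N(z)\le\|z\|+\delta\sqrt{\tau W}\le\|z\|+\eta\sqrt\tau,\qquad |t-(\tau-1)|\lesssim\delta(1+\tau).
\end{equation}
Since $|t|\le\cE$, we have $\tau\lesssim1+\cE$ throughout $\Omega$.

\begin{lemma}\label{err}
At every point of $\Omega$ with $\cE\lesssim1$,
\begin{equation}\label{eb}
\sigma+\|h\|^2\lesssim\min\{\cE,K\cE^2\},\qquad N(h)^2\lesssim\cE^2+\eta^2\cE .
\end{equation}
Moreover, for all $u,v,d$,
\begin{align}
u^TGv&=t\,u^Tv+2(z^Tu)(z^Tv)-2(x^Tu)(x^Tv)+2\sum_je_ju_jv_j\nonumber\\
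&\qquad+O\big((\delta+\eta N(z)^2)N(u)N(v)\big),\label{G1}\\
\gamma^Td&=\sum_jd_j\big(t+\phi^2/K+2p_j^2-2x_j^2+\kappa e_j\big)+O(\delta\|d\|+\delta^2\|d\|_1).\label{G2}
\end{align}
\end{lemma}
\begin{proof}
Here $\tau$, $N(z)$ and $N(e)$ are all $O(1)$. Expanding $r$ and applying \eqref{c1}--\eqref{c4} and \eqref{trace} gives \eqref{G1}. For \eqref{G2}, write $\sum_jG_{jj}d_j=t\sum_jd_j+\Em rD(d)$, and apply \eqref{c3} and \eqref{c5}.

We turn to \eqref{eb}. Splitting $h$ over $S$ and $S^c$ gives
\[
\|h\|_1\le\sqrt k\,\|h\|+\sqrt{K(\|h\|^2+\sigma)},\qquad\text{so}\qquad N(h)\le2\|h\|+\eta\sqrt\sigma .
\]
Let $Q=(a^Th)(a^T(z+x))=r-D(e)-\sigma$. Since $\|z+x\|\ge1$, \eqref{c1} and \eqref{c4} show that the empirical variance of $Q$ is at least $\|h\|^2-C\eta N(h)^2$. By \eqref{c5} and $\|e\|\le\cE$, this variance is $O(\cE^2+\delta^2\sigma^2)$. Therefore
\begin{equation}\label{Nh}
N(h)^2\lesssim\cE^2+\eta^2\sigma .
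\end{equation}

Next, multiply the identity $r=2(a^Th)(a^Tx)+(a^Th)^2+D(e)+\sigma$ by $3-y$ and average. By \eqref{c1} and \eqref{c2}, the first term contributes $O(\delta N(h))$, because its expectation is zero. The second contributes $O(N(h)^2)$. Also, $\Em(3-y)\ge1$ and $\Em(3-y)^2\lesssim1$. Thus
\[
\sigma\lesssim\cE+\delta N(h)+N(h)^2+\delta\sigma .
\]
With \eqref{Nh}, this gives $\sigma\lesssim\cE+\delta^2$.

The last term of $\Phi$ gives $\sigma\le K\cE^2$, which is at most $\cE$ when $\cE<\delta^2$. Hence $\sigma\lesssim\min\{\cE,K\cE^2\}$ in all cases. Substituting in \eqref{Nh} proves \eqref{eb}.
\end{proof}

\subsection{Proof of Theorem 1}
The last assertion of (b) follows from \eqref{eb}. Part (a) follows from (b) by letting $\varepsilon\to0$. It remains to derive a contradiction from
\[
\Phi>\varepsilon^4,\qquad\|\nabla F\|\le\xi,\qquad\nabla^2F\succeq-\xi I .
\]
By \eqref{dink}, these imply $\|\nabla L\|\le n\xi$ and $\nabla^2L\succeq-3n\xi I$.

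\medskip\noindent\textbf{Step 1. A priori bounds and an approximate form of Lemma \ref{coord}}

Differentiation along $p$ gives
\[
n\xi\sqrt\tau\ge p^T\nabla_pL=2\Em r(r+y)+2\kappa\|e\|^2+2\phi^2\sigma/K\ge\cE^2-C\cE .
\]
Since $\tau\lesssim1+\cE$, both $\cE$ and $\tau$ are $O(1)$. So Lemma \ref{err} applies, and $\|e\|\lesssim\kappa^{-1/2}$. The derivatives of $\Phi$ up to order two, in either set of variables, are bounded by some $P=(mn)^C$.

We have $\lambda\ge\varepsilon^4/n$, and we claim that $\lambda\le4nP$. The conditions in $\theta_j$ give $\lambda|\sin2\theta_j|\le2P$ and $\lambda\cos2\theta_j\ge-P$. If $\lambda>4nP$, these force $w_j^2\le1/(2n)$ for every $j$. Then $W\le1/2$, so $\lambda\le2\Phi\lesssim1$, a contradiction.

We now use the \L ojasiewicz inequality in the following form \cite[Section 2.6]{BCR}. Let $f_1,f_2$ be continuous semialgebraic functions on a closed semialgebraic set, and suppose that $f_2$ vanishes wherever $f_1$ does. Then there are constants $q,C$ such that $|f_2(v)|^q\le C(1+\|v\|)^C|f_1(v)|$ on that set.

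Let $v$ consist of the ten real numbers $p,w,c,b,\gamma,\lambda,\lambda'$ and the three coefficients of $H$ from the proof of Lemma \ref{coord}. They range over the closed set where $w^2+c^2=1$, $\lambda\lambda'=1$ and $\lambda\ge0$. Let $f_1$ be the norm of the two-dimensional gradient in that proof, plus the negative part of the least eigenvalue of its Hessian. Let $f_2$ be the total violation of \eqref{R}.

That proof holds for arbitrary values of these ten numbers, so $f_1=0$ implies $f_2=0$. The constants $q,C$ are therefore absolute. For each coordinate of our point, $\|v\|\le(mn/\varepsilon)^C$ and $f_1(v)\le4n\xi$. If $C_1$ is large, every relation in \eqref{R} thus holds up to an additive error $\zeta=(\varepsilon/(mn))^{20}$.

Below, these relations are summed over at most $n$ indices with bounded weights, at worst after taking a square root. The total error is at most $C_\kappa n\sqrt\zeta\le\min\{\eta\cE^2,\delta^2\}$. We absorb it into terms of these orders without further mention.

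\medskip\noindent\textbf{Step 2. The budget exerts little force along $x$}

Let $\gamma_*=\max_j|\gamma_j|$. By Cauchy--Schwarz and \eqref{c4}, $|G_{jj}|\lesssim\cE$. Hence $\gamma_*\le C_\kappa\cE+2/K$, and \eqref{eb} gives
\[
\gamma_*(\sigma+\|h\|^2)\le C_\kappa\cE^2 .
\]
Summing $\lambda w_j^2\le\gamma_jp_j^2$ over $j\notin S$ now gives $\lambda(W-k)\le C_\kappa\cE^2$. By definition, $\lambda(K-W)=\cE^2/2$. Adding the two, we obtain
\begin{equation}\label{lam}
\frac{\cE^2}{2K}\le\lambda\le\frac{C_\kappa\cE^2}{K}.
\end{equation}
By \eqref{R}, $|x_jb_j|\le|z_jb_j|+|h_jb_j|\le\lambda/4+|h_j|\sqrt{\lambda\gamma_*}$. Summing over $S$ and using $k\le\eta^2K$ yields
\begin{equation}\label{xb}
|x^Tb|\le\lambda k/4+\sqrt{\lambda k\,\gamma_*\|h\|^2}\le C_\kappa\eta\,\cE^2 .
\end{equation}

\medskip\noindent\textbf{Step 3. The point is not near the solution}

Put $\Gamma=\gamma^Te$. By \eqref{R}, $\Gamma=-z^Tb\ge0$. Since $\Em r^2=z^Tb-x^TGx+\sum_jG_{jj}e_j$, we have
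\begin{equation}\label{energy}
\cE^2/2\le\Em r^2+\kappa\|e\|^2+\phi^2\sigma/K=z^Tb+\Gamma-x^TGx=-x^TGx .
\end{equation}
Also $x^TGx=h^TGh+\Gamma+2x^Tb$, and \eqref{c4} gives $|h^TGh|\lesssim\cE N(h)^2$. By \eqref{eb} and \eqref{xb},
\[
\cE^2/2\le C\cE^3+C_\kappa\eta\,\cE^2 .
\]
Once $\eta$ is small in terms of $\kappa$, it follows that $\cE\ge c_0$. The constant $c_0>0$ does not depend on $\alpha$, $\kappa$ or $\eta$.

\medskip\noindent\textbf{Step 4. The vector $z$ is small}

Write $Z=\|z\|^2$, so that $\rho^2\le Z$. The following relations hold up to errors $O(\omega)$, where $\omega=\kappa^{-1/2}+C_\kappa\eta$:
\begin{equation}\label{system}
\begin{gathered}
t=Z+\sigma-1,\qquad t\ge0,\qquad\rho(t+2Z-2)=0,\\
t(\sigma+Z)+2Z^2\le2\rho^2,\qquad 2-2\rho^2-t\ge c_0^2/2 .
\end{gathered}
\end{equation}
We justify them in order.
\begin{itemize}
\item The first is \eqref{trace}.
\item The second is \eqref{G2} with all $d_j=1/n$, using $\gamma\ge0$ and $n\ge K\ge\eta^{-2}$.
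\item The third combines \eqref{G1} and \eqref{xb}.
\item For the fourth, \eqref{G2} with $d=e$ gives $\Gamma\ge t\sigma-O(\omega)$, while \eqref{G1} gives $\Gamma=2\rho^2-tZ-2Z^2+O(\omega)$.
\item The last combines \eqref{G1} and \eqref{energy}.
\end{itemize}

Consider an exact solution of \eqref{system} with $\sigma\ge0$ and $\rho^2\le Z$. If $\rho\ne0$, then $t+2Z=2$, and the fourth relation forces $\rho^2=Z$. This contradicts the last relation. So $\rho=0$, and then $Z=t=0$ and $\sigma=1$.

The four variables range over a fixed compact set. Hence every solution with sufficiently small errors is close to this one. Taking $\kappa$ large and then $\eta$ small, we get
\begin{equation}\label{small}
\omega\le\alpha,\qquad\|z\|\le\alpha,\qquad N(z)\le2\alpha,\qquad|t|\le\alpha,\qquad\sigma\ge3/4 .
\end{equation}

The indices with $x_j^2\ge1/(4k)$ carry at least $3/4$ of the energy of $x$. Divide them into
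\[
U=\{j:\ x_j^2\ge\tfrac1{4k},\ p_j^2\ge\eta x_j^2\},\qquad B=\{j:\ x_j^2\ge\tfrac1{4k},\ p_j^2<\eta x_j^2\}.
\]
One of $\|x_U\|^2$ and $\|x_B\|^2$ is at least $3/8$. We exclude both possibilities.

\medskip\noindent\textbf{Step 5. The case $\|x_U\|^2\ge3/8$}

Move $z$ along $z+sx_U$, keeping every $p_j\cos\theta_j$ fixed. Since $p_j^2\ge\eta x_j^2>0$ on $U$, this defines a smooth curve in $(p,\theta)$. Its velocity and acceleration have entries $O(1/\eta)$. So the second derivative of $L$ along the curve at $s=0$ is at least $-Cn^2\xi/\eta^2$, which exceeds $-1/4$.

On the other hand, $w_j^2=z_j^2/(z_j^2+e_j)$ has second derivative at most $2/p_j^2$ in $z_j$. By \eqref{G1}, \eqref{c4}, \eqref{lam} and \eqref{small}, the second derivative of $L$ is at most
\[
2x_U^TGx_U+4\Em(a^Tz)^2(a^Tx_U)^2+\frac{2\lambda k}{\eta}\le-4\|x_U\|^4+C\alpha+C_\kappa\eta .
\]
Since $4(3/8)^2=9/16$, this is below $-1/2$ for small $\alpha$ and $\eta$. This is a contradiction.

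\medskip\noindent\textbf{Step 6. The case $\|x_B\|^2\ge3/8$}

Apply \eqref{G2} to the indicator vector of $B$. As $\delta\sqrt k\le\eta^2$, we get
\[
0\le\sum_{j\in B}\gamma_j\le|B|\,t-\tfrac34+C_\kappa\eta\le|B|\,t-\tfrac12 .
\]
Consequently,
\begin{equation}\label{tpos}
t\ge\frac1{3k},\qquad\delta^2\le3\eta^4t,\qquad\sum_{j\in B}\gamma_j\le kt .
\end{equation}

\emph{Bound for $\Gamma$.} Let $d_j=e_j$ if $e_j\ge x_j^2/4$, and $d_j=0$ otherwise. Then $\|d\|_1\ge\sigma-1/4\ge1/2$. By \eqref{G2}, $\gamma\geq0$ and $\kappa\ge9$,
\begin{equation}\label{Gam}
\Gamma\ge\gamma^Td\ge\frac t2+(\kappa-8)\|d\|^2-C\delta\|d\|-C\delta^2\ge\frac t2-C\delta^2\ge\frac t3 .
\end{equation}

\emph{Bound for $N(z)$.} Summing $\lambda w_j^2\le\gamma_jp_j^2$ over all $j$ gives $\lambda W\le\Gamma+\gamma_*Z$. By \eqref{lam} and $\cE\ge c_0$, we have $\delta^2W\lesssim\eta^2\lambda W$. Since $\gamma_*\le C_\kappa$, \eqref{trace} yields $N(z)^2\lesssim Z+\Gamma$.

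\emph{Bound for $\rho$.} Take $u=v=z$ in \eqref{G1}. This shows that $\Gamma\lesssim1$. Because $t>0$, it also gives
\[
\Gamma+2Z^2+2\sum_je_jz_j^2\le2\rho^2+C\delta N(z)^2+C\eta N(z)^4\le2\rho^2+C\eta(Z^2+\Gamma)+C\delta^2/\eta .
\]
By \eqref{tpos} and \eqref{Gam}, $\delta^2/\eta\le9\eta^3\Gamma$. Absorbing the small terms on the left gives $\Gamma+Z^2+\sum_je_jz_j^2\lesssim\rho^2$. In particular, $0<\rho\le1$ and
\begin{equation}\label{rho}
t\lesssim\rho^2,\qquad Z\le N(z)^2\lesssim\rho,\qquad\sum_je_jz_j^2\lesssim\rho^2,\qquad\delta\lesssim\eta^2\rho .
\end{equation}

\emph{The contradiction.} By \eqref{G1} and \eqref{rho},
\[
x_B^Tb=-2\rho\|x_B\|^2+(t+2Z)\,x_B^Tz+2\sum_{j\in B}e_jz_jx_j+O(\eta\rho).
\]
On $B$ we have $z_j^2+e_j<\eta x_j^2$. Hence $|x_B^Tz|\le\sqrt\eta$ and $\sum_{j\in B}e_jx_j^2\le\eta$. By Cauchy--Schwarz and \eqref{rho}, the two middle terms are $O(\sqrt\eta\,\rho)$. It follows that $|x_B^Tb|\ge\rho/2$.

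But \eqref{R}, \eqref{tpos}, \eqref{lam} and \eqref{rho} give
\[
(x_B^Tb)^2\le\sum_{j\in B}b_j^2\le\lambda\sum_{j\in B}\gamma_j\le\lambda kt\le C_\kappa\eta^2\rho^2 .
\]
For small $\eta$ the two bounds are incompatible. This proves Theorem \ref{main}.\qed

\subsection{Proof of Theorem 2}
Let $\mathcal K=\{v\in\Omega:F\le F_0,\ \Phi\ge\varepsilon^4\}$. On this set, $K-W\ge\varepsilon^4/F_0$ and $\|p\|^2\lesssim1+\sqrt{KF_0}$. So there is a number $P=(mnF_0/\varepsilon)^C$ with the following property. The ball of radius $1/P$ about any point of $\mathcal K$ lies in $\Omega$, and on that ball the first three derivatives of $F$ have norm at most $P$.

(a) Choose $C_2$ so that $\mu\le\xi/P$. While $\Phi>\varepsilon^4$, Theorem \ref{main}(b) provides a gradient of norm greater than $\xi$ or a Hessian eigenvalue below $-\xi$. By Taylor's formula, one of the three candidate steps lowers $F$ by at least
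\[
\min\{\mu\xi-P\mu^2/2,\ \mu^2\xi/2-P\mu^3/6\}\ge\mu^2\xi/3 .
\]
The iterates therefore remain in $\mathcal K$ until the algorithm stops. Since $F\geq0$, this takes at most $3F_0/(\mu^2\xi)$ iterations. The error bound is the last assertion of Theorem \ref{main}(b).

(b) The set $\mathcal K$ is compact modulo the period $2\pi$ in $\theta$. Multiply $F$ by a smooth periodic cutoff that equals one near $\mathcal K$ and is compactly supported in $\Omega$ modulo the period. The result has a globally Lipschitz gradient. For a small step, gradient descent decreases $F$ and stays in $\mathcal K$ as long as $\Phi>\varepsilon^4$.

Suppose that it never reaches $\Phi\le\varepsilon^4$. Then it has an accumulation point modulo the period. For gradient descent with a small fixed step, an accumulation point near which the objective is analytic is the limit of the iterates \cite{AMA}. This limit is a critical point with $\Phi>0$. By Theorem \ref{main}(a), its Hessian has a negative eigenvalue.

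For a $C^2$ function with Lipschitz gradient, and a step below the reciprocal of the Lipschitz constant, the starting points that converge to such saddles form a null set \cite{Lee}. This proves (b).\qed

\end{document}
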